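# Approximation thresholds for rent-recoverable robust combinatorial optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Rent-Recoverable Robust model with a fixed rental factor $\alpha$, a fixed inflation factor $\beta$ and $K$ listed scenarios. For every fixed $K\ge2$, we determine the approximation threshold of the assignment problem exactly. It is
$$\tau=\frac{1+\beta}{\alpha(1+\beta)+(1-\alpha)^2}:$$
a randomized polynomial time algorithm attains $\tau+\varepsilon$, and attaining $\tau-\varepsilon$ is NP-hard. For spanning trees with an arbitrarily large fixed number of scenarios, we determine the best relative error within a factor of 4. Both of our bounds on the ratio tend to $1+\beta/\mathrm e$ as $\alpha\to0$. For $s$-$t$ cuts with fixed $K\ge1+\alpha+\beta$, the threshold is $K$ under the Small-Set Expansion Hypothesis. The selecting items problem has an FPTAS for fixed $K$.

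## 1 Introduction

A *combinatorial optimization problem* $\mathscr P$ is specified by a set $E$ of $n$ elements and a nonempty family $\Phi\subseteq2^E$ of *feasible solutions*. Given nonnegative element costs, one seeks a cheapest member of $\Phi$. Suppose that the costs are uncertain and that their possible values are listed as a set $\mathscr S$ of $K$ *scenarios* $S=(c^S_e)_{e\in E}$. Write $C^S(X)=\sum_{e\in X}c^S_e$. The classical robust problem is
$$\text{Rob }\mathscr P:\qquad \min_{X\in\Phi}\max_{S\in\mathscr S}C^S(X).$$

The *Rent-Recoverable Robust* model has two more parameters, a *rental factor* $\alpha\in(0,1)$ and an *inflation factor* $\beta\ge0$. A solution $X$ is rented before the scenario is known. Once $S$ is revealed, one pays the rent $\alpha C^S(X)$ and implements any $Y\in\Phi$ at the price $(1-\alpha)C^S(Y)+(\alpha+\beta)C^S(Y\setminus X)$. It is convenient to put
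$$\rho=\frac{1+\beta}{1-\alpha},\qquad J^S(X)=\min_{Y\in\Phi}\{C^S(Y\cap X)+\rho\,C^S(Y\setminus X)\}.$$
Then $\rho>1$ and $(1-\alpha)(\rho-1)=\alpha+\beta$. The total cost under $S$ is $F^S(X)=\alpha C^S(X)+(1-\alpha)J^S(X)$, and the problem is
$$\text{Rent-RR }\mathscr P:\qquad OPT_{Rent}=\min_{X\in\Phi}C_{Rent}(X)=\min_{X\in\Phi}\max_{S\in\mathscr S}F^S(X).$$

Büsing [4] introduced this model for shortest paths. Kasperski, Kurpisz and Zieliński [12] extended it to arbitrary $\mathscr P$. They showed that for bounded $K$ it is weakly NP-hard for Minimum Assignment, Minimum Spanning Tree and Minimum Selecting Items, and strongly NP-hard for Minimum s-t Cut. Generalizing a bound from [4], they also showed that a $\gamma$-approximate solution to Rob $\mathscr P$ has ratio
$$\min\{\gamma+1+\beta,\ \gamma/\alpha\}\tag{1}$$
for Rent-RR $\mathscr P$.

For bounded $K$, the min-max versions of the first three problems have fully polynomial approximation schemes, randomized in the case of assignment (see [2, 14]). Their Rent-RR versions could thus have any approximability between an FPTAS and $\min\{2+\beta,1/\alpha\}$. We know of no later improvement of these bounds. Subsequent work has mostly concerned models that limit the number of changed elements [9, 11] or charge for changes along a sequence of stages [7, 10].

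In this paper we show that the four problems behave in four different ways. By the *threshold* of a problem we mean the infimum of the ratios attained by randomized polynomial time algorithms. All statements about thresholds assume NP $\not\subseteq$ BPP.

| $\mathscr P$ | Number of scenarios | Threshold of Rent-RR $\mathscr P$ |
|---|---|---|
| Assignment | any fixed $K\ge2$ | exactly $\tau=1+\dfrac{\alpha+\beta}{1+\alpha(\rho-1)}$ |
| Spanning tree | supremum over fixed $K$ | between $1+\dfrac\kappa4$ and $1+\kappa$, where $\kappa=\dfrac{\alpha+\beta}{\mathrm e+\alpha(\rho-1)}$; tends to $1+\beta/\mathrm e$ as $\alpha\to0$ |
| $s$-$t$ cut | any fixed $K\ge1+\alpha+\beta$ | exactly $K$, under the Small-Set Expansion Hypothesis |
| Selecting items | any fixed $K$ | 1 (there is an FPTAS) |

The first row is the main result. For $\alpha=1/2$ and $\beta=0$, for example, (1) gives 2 and the threshold is $4/3$. The analysis of the optimal algorithm uses only two recovery actions: keep the rented solution, or replace it by an optimal solution for the scenario. So, in the worst case, no efficient algorithm gains anything from partial recovery of an assignment. For spanning trees partial recovery does help, since $1+\kappa<\tau$.

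We obtain two further results. The bound (1) can be replaced by $\gamma$ itself when $\mathscr P$ is polynomially solvable and $\gamma\ge\rho$. Also, the largest overlap of perfect matchings in two given bipartite graphs is NP-hard to approximate within any constant factor. The exact thresholds for spanning trees, and for cuts with $1<K<1+\alpha+\beta$, remain open.

Throughout, $\alpha$ and $\beta$ are fixed rationals, costs are rational, $\mathrm e$ is Euler's number and $[m]=\{1,\dots,m\}$. As in [12], graphs may have parallel edges. A randomized algorithm must attain its ratio with probability at least $1/2$.

## 2 Rent-RR combinatorial optimization problems

In this section we give two algorithms for an arbitrary polynomially solvable problem $\mathscr P$. The number $K$ may be a part of the input. Let $L^S=\min_{Y\in\Phi}C^S(Y)$. For every $X\in\Phi$,
$$L^S\le J^S(X)\le\min\{C^S(X),\rho L^S\}.\tag{2}$$
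The upper bounds follow by taking $Y=X$ or an optimal solution under $S$. For $\gamma,\sigma\ge1$ define
$$h(\gamma,\sigma)=\max\left\{\gamma,\ \Big(\frac\alpha\gamma+\frac{1-\alpha}\sigma\Big)^{-1}\right\}.$$
Then $h(\gamma,\sigma)=\gamma$ for $\gamma\ge\sigma$, and
$$h(1,\rho)=\frac{\rho}{\alpha\rho+1-\alpha}=\tau,\qquad h\Big(1,\,1+\frac{\rho-1}{\mathrm e}\Big)=1+\kappa.\tag{3}$$

**Lemma 1.** *For all $a,b\ge0$ and $\gamma,\sigma\ge1$,*
$$\alpha\gamma a+(1-\alpha)\min\{\gamma a,\sigma b\}\le h(\gamma,\sigma)\,\big(\alpha a+(1-\alpha)b\big).$$

*Proof.* Let $m=\min\{\gamma a,\sigma b\}$. The left-hand side equals $m+\alpha(\gamma a-m)$. Since $b\ge m/\sigma$,
$$\alpha a+(1-\alpha)b\ge\Big(\frac\alpha\gamma+\frac{1-\alpha}\sigma\Big)m+\frac1\gamma\cdot\alpha(\gamma a-m).$$
The numbers $m$ and $\alpha(\gamma a-m)$ are nonnegative, and both of their coefficients are at least $1/h(\gamma,\sigma)$. □

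The bound (1) treats all scenarios alike. We instead give each scenario its own budget, which decreases as $L^S$ grows.

**Theorem 1.** *Suppose that $\mathscr P$ is polynomially solvable and that* Rob $\mathscr P$ *with $K$ scenarios has a (randomized) $\gamma$-approximation algorithm. Then* Rent-RR $\mathscr P$ *with $K$ scenarios has a (randomized) $h(\gamma,\rho)$-approximation algorithm.*

*Proof.* Scale the costs to integers, and let $\nu$ be the denominator of $\alpha$. If some solution has zero cost under all scenarios, we find it by solving $\mathscr P$ for the summed costs. Otherwise let
$$Q=\min_{X\in\Phi}\max_{S\in\mathscr S}\{\alpha C^S(X)+(1-\alpha)L^S\},$$
and let $X^\circ$ attain this minimum. By (2), $Q\le OPT_{Rent}$. The number $Q$ belongs to the set $\mathscr B$ of positive multiples of $1/\nu$ in $[\max_SL^S,\max_SC^S(E)]$.

For $B\in\mathscr B$ put $a_S=(B-(1-\alpha)L^S)/\alpha>0$. Run the algorithm for Rob $\mathscr P$ with the costs $c^S_e/a_S$. *Accept* $B$ if the resulting solution $X$ satisfies $C^S(X)\le\gamma a_S$ for all $S$. If $B\ge Q$, then $C^S(X^\circ)\le a_S$ for all $S$, so $B$ is accepted.

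Binary search finds an accepted $B$ that is the least element of $\mathscr B$ or whose predecessor was rejected. In both cases $B\le Q$. (A randomized algorithm is repeated so that, with probability at least $1/2$, every tested $B\ge Q$ is accepted.) By (2) and Lemma 1, the corresponding solution satisfies
$$F^S(X)\le\alpha\gamma a_S+(1-\alpha)\min\{\gamma a_S,\rho L^S\}\le h(\gamma,\rho)B\le h(\gamma,\rho)\,OPT_{Rent}$$
for every $S$. □

This ratio is always smaller than (1). Indeed, $h(\gamma,\rho)<\gamma/\alpha$, and the inequality between the harmonic and arithmetic means gives $h(\gamma,\rho)\le\max\{\gamma,\alpha\gamma+1+\beta\}$.

Propositions 1–3 of [12] give approximation preserving reductions from Rob $\mathscr P$ to Rent-RR $\mathscr P$ that do not change $K$. Together with Theorem 1 they yield an equivalence.

**Corollary 1.** *Let $\mathscr P$ be* Minimum Spanning Tree, Minimum s-t Cut *or* Minimum Selecting Items. *Let $K\ge2$ and $\gamma=\gamma(K)\ge\rho$. Then* Rent-RR $\mathscr P$ *is approximable within $\gamma$ if and only if* Rob $\mathscr P$ *is.*

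The second algorithm is a weighted form of the well-known averaging of scenarios for min-max regret problems (see [2]).

**Theorem 2.** *If $\mathscr P$ is polynomially solvable, then* Rent-RR $\mathscr P$ *has a deterministic $\max\{K,1+\alpha+\beta\}$-approximation algorithm.*

*Proof.* We keep the setting of the previous proof and change the acceptance test. Let $R^S(X)=C^S(X)-L^S$, which is a nonnegative integer. For $B\in\mathscr B$ put $r_S=\lfloor(B-L^S)/\alpha\rfloor$. Let $w_S=1/r_S$ if $r_S\ge1$, and $w_S=K+1$ if $r_S=0$. By solving $\mathscr P$ once, find $X$ minimizing $\sum_Sw_SR^S(X)$. Accept $B$ if $R^S(X)\le Kr_S$ for all $S$.

If $B\ge Q$, then $R^S(X^\circ)\le r_S$ for all $S$. The minimized sum is then at most $K$, so $B$ is accepted. Binary search again gives an accepted $B\le OPT_{Rent}$. By (2), its solution satisfies
$$F^S(X)\le\alpha R^S(X)+(1+\alpha+\beta)L^S\le K(B-L^S)+(1+\alpha+\beta)L^S.$$
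Since $0\le L^S\le B$, the last expression is at most $\max\{K,1+\alpha+\beta\}B$. □

## 3 Rent-RR Assignment problem

In this section $\Phi$ is the set of perfect matchings of a bipartite graph. We show that Theorem 1 is optimal for this problem, already for two scenarios.

We start from a regular form of label cover, in the spirit of Feige's multi-prover system [8]. A *test system* with parameters $q,D$ and alphabets $A,\Lambda$ consists of a set $U$ of $N$ variables, bijections $u_{d,j}:[N]\to U$, and maps $\pi_{d,j,w}:A\to\Lambda$, where $d\in[D]$, $j\in[q]$ and $w\in[N]$. Each pair $(d,w)$ is a *test*. Its variables $u_{d,1}(w),\dots,u_{d,q}(w)$ are required to be distinct. Under a *labeling* $\ell:U\to A$, the $j$th *answer* of this test is $\pi_{d,j,w}(\ell(u_{d,j}(w)))$.

**Lemma 2.** *For every $q\ge2$ and $\delta>0$ there are a constant $D$ and fixed alphabets $A,\Lambda$ for which it is NP-hard to distinguish the following test systems.*

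* *Yes: under some labeling, every test has $q$ equal answers.*
* *No: under every labeling, at most $\delta DN$ tests have two equal answers.*

*Proof.* We use the PCP theorem [3] and parallel repetition [16], applied to the regular formulas of [8]. They give the following statement for every $\zeta>0$. An instance is a simple bipartite graph with sides $U,W$ and a map $\pi_{uw}:A\to\Lambda$ on each edge. All vertices of $U$ have degree $d_U$, and all vertices of $W$ have degree $d_W$. The degrees and alphabets depend only on $\zeta$. An edge is satisfied if its map sends the label of $u$ to the label of $w$. It is NP-hard to distinguish whether all edges, or at most a fraction $\zeta$ of them, can be satisfied.

Take $\zeta=\delta/q^2$. Replace each vertex of $U$ by $qd_U$ copies, each vertex of $W$ by $qd_W$ copies, and each edge by a complete bipartite graph carrying the same map. The largest satisfiable fraction does not change, as one sees by choosing a random copy of each vertex. The new graph, whose sides we still call $U$ and $W$, is $\Delta$-regular with $\Delta=qd_Ud_W\ge q$. Identify $W$ with $[N]$ and decompose the edges into perfect matchings $m_1,\dots,m_\Delta:[N]\to U$.

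Let $d\in[D]$ enumerate the ordered tuples $(i_1,\dots,i_q)$ of distinct elements of $[\Delta]$. Put $u_{d,j}=m_{i_j}$, and let $\pi_{d,j,w}$ be the map on the edge between $u_{d,j}(w)$ and $w$. If all edges are satisfied, then all answers of the test $(d,w)$ equal the label of $w$.

In the other case fix $\ell$. Let $p_w$ be the largest fraction of neighbors of $w$ whose labels are mapped to one element of $\Lambda$. The average of $p_w$ is at most $\zeta$. Two distinct random neighbors of $w$ give the same answer with probability at most $p_w$. Hence a random test has two equal answers with probability at most $\binom q2\zeta\le\delta$. □

In the reduction below, the rented matching encodes a labeling and the implemented matching checks the tests. The implemented matching may also mix its own edges with rented ones in any way. We choose the costs so that each switch costs as much as it can save.

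**Theorem 3.** *For every $\varepsilon>0$, it is NP-hard to approximate* Rent-RR Minimum Assignment *within $\tau-\varepsilon$, even for two scenarios and polynomially bounded integer costs.*

*Proof.* Take a test system from Lemma 2. Number the pairs $(d,j)$ lexicographically by $t=1,\dots,T$, where $T=qD$, and write $u_t$ and $\pi_{t,w}$ accordingly. We call $t$ a *layer*. The $q$ layers with the same $d$ form a *block*.

We first build an acyclic digraph with four kinds of arcs.

* For each $t\in[T]$, $w\in[N]$ and $a\in A$ there is a *label arc* $(t,w,a)$ with its own tail and head. It represents giving label $a$ to the variable $u_t(w)$. If $t$ is in block $d$, this arc belongs to the test $(d,w)$.
* A *track arc* leads from the head of $(t,w,a)$ to the tail of $(t+1,w',a)$, where $u_{t+1}(w')=u_t(w)$. It preserves the variable and its label.
* A *test arc* leads from the head of $(t,w,a)$ to the tail of $(t+1,w,a')$ whenever $\pi_{t,w}(a)=\pi_{t+1,w}(a')$ or $t$ is the last layer of a block.
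* For each $w\in[N]$ there are a source $s_w$ and a sink $z_w$. For all $a\in A$, *terminal arcs* lead from $s_w$ to the tail of $(1,w,a)$ and from the head of $(T,w,a)$ to $z_w$.

The costs are as follows. They become polynomially bounded integers after multiplication by a constant.

| | label arc | track arc | test arc | terminal arc |
|---|---|---|---|---|
| $S_1$ | $1$ | $\rho-1$ | $0$ | $0$ |
| $S_2$ | $0$ | $0$ | $\rho NT/\alpha$ | $0$ |

A *linkage* is a set of $N$ vertex-disjoint paths from the sources to the sinks, paired in any way. We turn linkages into matchings by the usual vertex splitting. The bipartite graph $H$ has a vertex $v^+$ for each non-sink $v$ and a vertex $v^-$ for each non-source $v$. An arc $(v,v')$ becomes the edge $v^+v'^-$ with the same costs. For each inner vertex $v$ we add an edge $v^+v^-$ of cost zero under both scenarios.

Since the digraph is acyclic, the perfect matchings of $H$ correspond bijectively to the linkages. The correspondence preserves $C^S(X)$, $C^S(Y\cap X)$ and $C^S(Y\setminus X)$. We may therefore work with linkages.

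If $X$ contains a test arc, its rent under $S_2$ gives $C_{Rent}(X)\ge\rho NT$. The linkages without test arcs correspond to the labelings: the linkage $X_\ell$ has the label arcs $(t,w,\ell(u_t(w)))$. For such a linkage,
$$F^{S_2}(X_\ell)=0,\qquad C^{S_1}(X_\ell)=NT+(\rho-1)N(T-1)\le\rho NT.$$

Suppose that the test system is a Yes instance with labeling $\ell$. For each $w$, the label arcs $(t,w,\ell(u_t(w)))$, $t\in[T]$, can be joined by test arcs into a path from $s_w$ to $z_w$. These paths form a linkage whose only arcs of positive cost under $S_1$ are the $NT$ label arcs of $X_\ell$. Thus $J^{S_1}(X_\ell)\le NT$ and
$$OPT_{Rent}\le(\alpha\rho+1-\alpha)NT.\tag{4}$$

Now suppose that it is a No instance. Fix a labeling $\ell$ and an arbitrary linkage $Y$. Then $Y$ has exactly $NT$ label arcs. Let $m$ be the number of them that lie in $X_\ell$, and let $p$ be the number of track arcs of $Y$.

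Cut the paths of $Y$ at every track arc and between consecutive blocks. This leaves at most $ND+p$ pieces. The label arcs $(t,w,a)$ of one piece belong to one test, lie in distinct layers, and have the same value of $\pi_{t,w}(a)$. If two of them lie in $X_\ell$, then that test has two equal answers. There are at most $\delta DN$ such tests, and $X_\ell$ has $q$ label arcs in each. Every piece in any other test contributes at most one to $m$. Consequently,
$$m\le ND+p+q\delta DN=(1/q+\delta)NT+p.\tag{5}$$

Each track arc of $Y$ is charged at least $\rho-1$, whether or not it is rented. By (5),
$$C^{S_1}(Y\cap X_\ell)+\rho\,C^{S_1}(Y\setminus X_\ell)\ge\rho NT-(\rho-1)m+(\rho-1)p\ge\rho(1-1/q-\delta)NT.$$
So $J^{S_1}(X_\ell)\ge\rho(1-1/q-\delta)NT$. By (2), $F^{S_1}(X_\ell)\ge J^{S_1}(X_\ell)$. Therefore
$$OPT_{Rent}\ge\rho(1-1/q-\delta)NT.\tag{6}$$
The quotient of the bounds (6) and (4) is $\tau(1-1/q-\delta)$. It exceeds $\tau-\varepsilon$ for large $q$ and small $\delta$. □

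**Theorem 4.** *For every fixed $K\ge2$ and every $\varepsilon>0$,* Rent-RR Minimum Assignment *has a randomized $(\tau+\varepsilon)$-approximation algorithm whose running time is polynomial in the input size and $1/\varepsilon$. Unless NP $\subseteq$ BPP, its threshold is exactly $\tau$.*

*Proof.* For a fixed number of linear objectives, a $(1+\varepsilon)$-approximate Pareto set of perfect matchings can be computed in randomized time polynomial in the input size and $1/\varepsilon$. This is shown in [14], using the exact matching algorithm of [13]. The best member of this set is a $(1+\varepsilon)$-approximate solution to Rob Minimum Assignment. Since $h(1+\varepsilon,\rho)\le(1+\varepsilon)\tau$, Theorem 1 gives the algorithm. The lower bound is Theorem 3, with one scenario repeated if $K>2$. □

The construction also applies to the problem of choosing perfect matchings in two graphs with the largest possible overlap. Chimani, Troost and Wiedera [7] approximate this problem within $O(\sqrt\mu)$, where $\mu$ is the number of common edges. We show that no constant ratio is possible unless P = NP.

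**Corollary 2.** *Let $\varepsilon>0$. Given bipartite graphs $G_1,G_2$ with the same sides and a positive integer $m$, it is NP-hard to distinguish whether some perfect matchings $X$ of $G_1$ and $Y$ of $G_2$ have $|X\cap Y|\ge m$, or all such pairs have $|X\cap Y|\le\varepsilon m$.*

*Proof.* Let $H_1$ be $H$ without the edges of test arcs, and let $H_2$ be $H$ without the edges of track arcs. Let $V_0$ be the set of ends of the edges of label arcs, and let $O$ be the set of all other vertices. The only edges of $H$ inside $V_0$ are those of label arcs. Pair $s_w^+$ with $z_w^-$ for each $w$, and pair $v'^+$ with $v^-$ for each label arc $(v,v')$. This gives a perfect matching $P$ on $O$ that contains no edge of $H$.

Take two copies $O_1,O_2$ of $O$. Let $G_i$ consist of $H_i$ on $V_0\cup O_i$ and of $P$ on $O_{3-i}$. The common edges of $G_1$ and $G_2$ are exactly those of label arcs. A Yes instance has overlap $NT$. In a No instance, (5) with $p=0$ bounds every overlap by $(1/q+\delta)NT$. □

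In the $k$-Distance-Recoverable Robust model of [4, 12], two assignments $X,Y$ must share at least $|X|-k$ edges. Let the first stage cost be 0 on $G_1$ and 1 elsewhere, and let a single scenario have cost 0 on $G_2$ and 1 elsewhere. Corollary 2 shows that finding a pair $X,Y$ within any finite ratio is NP-hard, even if the pair need only attain a fixed positive fraction of the required overlap.

## 4 Rent-RR Spanning tree problem

In this section $\Phi$ is the set of spanning trees of a graph or, more generally, the set of bases of a matroid. We begin with the lower bound. Its clauses are built from the partition systems that Feige [8] used for maximum coverage.

**Theorem 5.** *For every $q\ge2$ and $\varepsilon>0$ there is a constant $K$ such that it is NP-hard to approximate* Rent-RR Minimum Spanning Tree *with $K$ scenarios within*
$$1+\frac{(\alpha+\beta)(1-1/q)^q}{1+(q-1)\alpha\rho}-\varepsilon.$$

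*Proof.* Take a test system from Lemma 2. For each test and each function $f:\Lambda\to[q]$, form a *clause* on the $q$ variables of the test. Its $j$th literal is *true* if $f$ maps the $j$th answer to $j$. This depends only on the label of the $j$th variable. The clause is *satisfied* if it has a true literal.

Let $m$ be the number of clauses. Each variable occurs in $Dq^{|\Lambda|+1}$ of them. So, with $K=Dq^{|\Lambda|+2}$, we can greedily color the clauses by elements of $\mathbb Z_K$ so that clauses of one color have disjoint sets of variables.

The graph has a root $o$ and a vertex $(i,u)$ for each $i\in\mathbb Z_K$ and $u\in U$. The vertex $(i,u)$ is joined to $o$ by parallel *label edges* $(i,u,a)$, $a\in A$. For each $i$ and each clause $\chi$, we add a path of $q-1$ new *clause edges* through the vertices $(i,u)$ with $u$ in $\chi$.

There is a scenario $S_k$ for each $k\in\mathbb Z_K$. The pair $(i,\chi)$ is *active* under $S_k$ if $\chi$ has color $i+k$. The costs under $S_k$ are as follows.

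* Clause edges of active pairs cost 0. All other clause edges cost $\rho qm/\alpha$.
* If $(i,\chi)$ is active and $u$ is in $\chi$, then $(i,u,a)$ costs 1 when $a$ makes the literal of $u$ in $\chi$ true, and $\rho$ otherwise.
* All remaining label edges cost 0.

Each scenario has $m$ active pairs, one for each clause. Each pair is active under exactly one scenario.

A tree with a clause edge has rent at least $\rho qm$ under some scenario. A tree without clause edges has $C_{Rent}\le\rho qm$. So we may restrict attention to the latter trees. Such a tree $X$ has one label edge at each vertex $(i,u)$, and thus describes labelings $\ell_i$, $i\in\mathbb Z_K$.

The value $J^{S_k}(X)$ is the weight of a minimum spanning tree after the costs outside $X$ are multiplied by $\rho$. Contract all edges of cost zero. Apart from the root, one vertex remains for each active pair $(i,\chi)$. An edge of $X$ joins it to the root with weight 1 if $\ell_i$ satisfies $\chi$, and with weight $\rho$ otherwise. No edge leaving this vertex is lighter, so these edges form a minimum spanning tree.

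Let $n_\chi(\ell)$ be the number of true literals of $\chi$ under $\ell$. We have shown that $F^{S_k}(X)$ is the sum, over the active pairs $(i,\chi)$, of
$$\varphi_\chi(\ell_i)=\alpha\big(\rho q-(\rho-1)n_\chi(\ell_i)\big)+(1-\alpha)+(\alpha+\beta)\,\mathbf 1[n_\chi(\ell_i)=0].$$
Put $\Psi(\ell)=\sum_\chi\varphi_\chi(\ell)$. The average of $F^{S_k}(X)$ over $k$ equals the average of $\Psi(\ell_i)$ over $i$. If all $\ell_i$ equal $\ell$, then every scenario has cost $\Psi(\ell)$. Hence $OPT_{Rent}=\min_\ell\Psi(\ell)$.

For a fixed test and a uniformly random $f$, each literal is true with probability $1/q$. Thus $n_\chi(\ell)$ has average 1 for every $\ell$, and
$$\Psi(\ell)/m=1+(q-1)\alpha\rho+(\alpha+\beta)\,p(\ell),$$
where $p(\ell)$ is the fraction of unsatisfied clauses.

If all answers of a test are equal, then all its clauses are satisfied. If they are pairwise distinct, then the literals are independent over the choice of $f$, and a fraction $(1-1/q)^q$ of its clauses is unsatisfied. So $\min_\ell p(\ell)$ is 0 for a Yes instance and at least $(1-\delta)(1-1/q)^q$ for a No instance. It remains to choose $\delta$ small. □

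We now give the positive result. For a set function $g$ and $x\in[0,1]^E$, let $G(x)$ be the expected value of $g$ on a set containing each $e$ independently with probability $x_e$. We use two known facts about nonnegative monotone submodular functions $g$.

**(A)** *Correlation gap* [1, 5]. If $R$ is a random set with $\Pr[e\in R]\le x_e$ for all $e$, then $G(x)\ge(1-1/\mathrm e)\,\mathbf E[g(R)]$.

**(B)** *Swap rounding* [6, Theorems 1.1 and 1.4]. A point $x$ of a matroid base polytope can be rounded in polynomial time to a random base $X$ such that $\Pr[e\in X]=x_e$ and $\Pr[e,e'\in X]\le x_ex_{e'}$ for $e\ne e'$. The rounding does not depend on $g$. If the marginal values of $g$ are at most $\Delta$, then for $0<t\le G(x)$,
$$\Pr[g(X)\le G(x)-t]\le\exp\big(-t^2/(8\Delta G(x))\big).$$

As in [6], we combine the rounding with an enumeration of the large elements.

**Theorem 6.** *Let $\Phi$ be the set of bases of a matroid given by an independence oracle. For every fixed $K$ and $\varepsilon>0$,* Rent-RR $\mathscr P$ *has a randomized polynomial time $(1+\kappa+\varepsilon)$-approximation algorithm.*

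*Proof.* Theorem 2 settles the case $OPT_{Rent}=0$. Otherwise it gives a constant number of candidates for a value $B$ with $OPT_{Rent}\le B\le(1+\varepsilon)OPT_{Rent}$. The greedy algorithm evaluates $C_{Rent}$, so we can try all candidates and all guesses below, and return the best base found.

Choose a constant $\delta>0$ such that
$$\frac{\delta}{\alpha\varepsilon^2}+\exp\Big(-\frac{\varepsilon^2}{8\rho^2\delta}\Big)\le\frac1{2K}.\tag{7}$$
Call $e$ *small* if $c^S_e\le\delta B$ for all $S$, and *large* otherwise. An optimal base $X^*$ has $C^S(X^*)\le B/\alpha$ for all $S$, so it has at most $K/(\alpha\delta)$ large elements. Guess their set $Z$.

Find points $x$ and $y^S$, $S\in\mathscr S$, of the base polytope such that $x_e=1$ on $Z$, $x_e=0$ on the other large elements, and
$$\alpha a_S+(1-\alpha)b_S\le B\qquad\text{for all }S,\tag{8}$$
where
$$a_S=\sum_ec^S_ex_e,\qquad b_S=\sum_ec^S_e\big(y^S_e+(\rho-1)\max\{y^S_e-x_e,0\}\big).$$
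With auxiliary variables this is a linear program, solvable in polynomial time by the ellipsoid method. It is feasible, because $X^*$ and its optimal recoveries satisfy it. Round $x$ to a base $X$ by (B). The large elements of $X$ are exactly those of $Z$.

Fix a scenario and drop the index $S$. By (B) and (8), $C(X)$ has mean $a$ and variance at most $\delta Ba\le\delta B^2/\alpha$. Chebyshev's inequality gives
$$\Pr[C(X)>a+\varepsilon B]\le\delta/(\alpha\varepsilon^2).\tag{9}$$

We turn to $J(X)$. The definition of $J(R)$ makes sense for every $R\subseteq E$. Put $g(R)=\rho L-J(R)$. Let $r$ be the rank function and $E_t=\{e:c_e\le t\}$. For nonnegative weights $w$, a minimum base has weight $\int_0^\infty\big(r(E)-r(\{e:w_e\le t\})\big)\,dt$. Therefore
$$g(R)=\int_0^\infty\Big(r\big(E_{t/\rho}\cup(R\cap E_t)\big)-r(E_{t/\rho})\Big)\,dt.$$
So $g$ is nonnegative, monotone and submodular. Also $g\le\rho L\le\rho B$, and the marginal value of an element $e$ is at most $(\rho-1)c_e$.

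Let $Y$ be a random base with marginals $y$. Form $R$ by keeping each $e\in Y$ with probability $\min\{1,x_e/y_e\}$. Then $\Pr[e\in R]\le x_e$. Using $Y$ as the recovery of $R$ gives $\mathbf E[J(R)]\le b$. By (A), $G(x)\ge(1-1/\mathrm e)(\rho L-b)$. Since $L\le b$,
$$\rho L-G(x)\le(1-1/\mathrm e)b+\rho L/\mathrm e\le\sigma b,\qquad\text{where }\sigma=1+(\rho-1)/\mathrm e.$$

Apply (B) to the function $g'(R)=g(Z\cup\{e\in R:e\text{ is small}\})-g(Z)$. Its marginal values are at most $\rho\delta B$. We have $g'(X)=g(X)-g(Z)$ and $G'(x)=G(x)-g(Z)\le\rho B$. Hence
$$\Pr[J(X)>\sigma b+\varepsilon B]\le\Pr[g'(X)<G'(x)-\varepsilon B]\le\exp\big(-\varepsilon^2/(8\rho^2\delta)\big).\tag{10}$$
(If $G'(x)<\varepsilon B$, the second event is empty.)

By (7), with probability at least $1/2$ none of the events bounded in (9) and (10) occurs for any scenario. Recall that $J^S(X)\le C^S(X)$. Lemma 1, (3) and (8) then give
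$$F^S(X)\le\alpha a_S+(1-\alpha)\min\{a_S,\sigma b_S\}+\varepsilon B\le(1+\kappa+\varepsilon)B$$
for every $S$. Rescaling $\varepsilon$ completes the proof. □

**Corollary 3.** *Assume NP $\not\subseteq$ BPP. Let $\theta$ be the supremum, over all fixed $K$, of the threshold of* Rent-RR Minimum Spanning Tree. *Then $1+\kappa/4\le\theta\le1+\kappa<\tau$. For each fixed $\beta$, we have $\theta\to1+\beta/\mathrm e$ as $\alpha\to0$.*

*Proof.* The upper bound is Theorem 6. For the lower bound, take $q=2$ in Theorem 5 and use $1+\alpha\rho\le\mathrm e+\alpha(\rho-1)$. As $\alpha\to0$, the upper bound tends to $1+\beta/\mathrm e$. The lower bound for a fixed $q$ tends to $1+\beta(1-1/q)^q$, and $q$ is arbitrary. □

## 5 Rent-RR s-t cut and selecting items problems

Let $\Phi$ first consist of the edge sets whose removal separates two vertices $s$ and $t$ of an undirected graph. We show that Theorem 2 is then optimal for $K\ge1+\alpha+\beta$, under the *Small-Set Expansion Hypothesis*.

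For an edge-weighted graph, let $\mu(V')$ be the total weighted degree of a vertex set $V'$, normalized so that $\mu(V)=1$. Let $\partial(V')$ be the weight of the edges leaving $V'$. The hypothesis states that for every $\eta>0$ there is $\delta>0$ for which it is NP-hard to distinguish the following cases: some set with $\mu(V')=\delta$ has $\partial(V')\le\eta\delta$, or every such set has $\partial(V')\ge(1-\eta)\delta$.

We use a consequence due to Raghavendra, Steurer and Tulsiani [15, Theorem 3.5; see also Remark 3.4]. For every $K\ge2$ and $\eta\in(0,1/2)$ there is $c>0$ such that, for arbitrarily small constants $\xi>0$, the hypothesis makes it NP-hard to distinguish the following weighted graphs.

* Yes: $V$ has a partition $V_1,\dots,V_K$ with $\mu(V_j)=1/K$ for all $j$ and $\sum_j\partial(V_j)\le\xi$.
* No: every $V'$ with $\eta\le\mu(V')\le1-\eta$ has $\partial(V')\ge c\sqrt\xi$.

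**Theorem 7.** *Assume the Small-Set Expansion Hypothesis. For every fixed $K\ge2$ and $\varepsilon>0$, it is NP-hard to approximate* Rent-RR Minimum s-t Cut *with $K$ scenarios within $K-\varepsilon$. If $K\ge1+\alpha+\beta$, then ratio $K$ is attainable in polynomial time, without any hypothesis.*

*Proof.* The algorithm is that of Theorem 2. For the lower bound, take a graph as above. Put $\lambda=\eta/(K\xi)$, with $\xi$ so small that $\lambda c\sqrt\xi\ge K$.

For each $v\in V$ create a path $s=v_0,v_1,\dots,v_K=t$. Its $j$th edge costs $K\mu(\{v\})$ under $S_j$ and 0 under the other scenarios. For each edge $uv$ of weight $w_{uv}$ and each $j\in[K-1]$, add an edge $u_jv_j$ of cost $\lambda w_{uv}$ under all scenarios.

The $j$th edges of all the paths form a cut that has cost zero under every scenario except $S_j$. As $K\ge2$, we get $L^S=0$ for all $S$. By (2), $C_{Rent}(X)=\alpha\max_SC^S(X)$.

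In the Yes case, put $v_i$ on the side of $s$ exactly when $v\in V_j$ for some $j>i$. Under each scenario, the path edges of this cut cost 1 and its other edges cost at most $\lambda K\xi=\eta$. Thus $OPT_{Rent}\le\alpha(1+\eta)$.

In the No case, fix a cut $X$. Let $Z_j$ be the set of $v$ for which $v_j$ is reachable from $s$ after $X$ is removed. Then $Z_0=V$ and $Z_K=\emptyset$. If $\eta\le\mu(Z_j)\le1-\eta$ for some $j$, then $X$ costs at least $\lambda c\sqrt\xi\ge K$ under every scenario. Otherwise there is $j$ with $\mu(Z_{j-1})>1-\eta$ and $\mu(Z_j)<\eta$. The cut contains $v_{j-1}v_j$ for all $v\in Z_{j-1}\setminus Z_j$, so $C^{S_j}(X)\ge K(1-2\eta)$. Thus $OPT_{Rent}\ge\alpha K(1-2\eta)$, and it remains to choose $\eta$ small. □

Finally, let $\Phi=\{X\subseteq E:|X|=p\}$. For this problem the weak NP-hardness shown in [12] is matched by standard dynamic programming.

**Proposition 1.** *For every fixed $K$,* Rent-RR Minimum Selecting Items *has an FPTAS.*

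*Proof.* Let $\gamma=\max\{K,1+\alpha+\beta\}$. Theorem 2 gives a value $B$ with $OPT_{Rent}\le B\le\gamma\,OPT_{Rent}$, and we may assume $B>0$. For each item $e$ we choose bits $x_e$ and $y^S_e$, $S\in\mathscr S$, which say whether $e$ is rented and whether it is implemented under $S$. The item contributes
$$c^S_e\big(\alpha x_e+(1-\alpha)y^S_e+(\alpha+\beta)y^S_e(1-x_e)\big)$$
to the cost under $S$. Round each contribution down to a multiple of $\varepsilon B/(\gamma n)$.

Process the items one by one. Record all attainable vectors of $K+1$ cardinalities and $K$ rounded costs not exceeding $B$. There are at most $(n+1)^{K+1}(1+\gamma n/\varepsilon)^K$ such vectors. Among the final vectors with all cardinalities equal to $p$, choose one whose largest rounded cost is least. Rounding changes each total by at most $\varepsilon B/\gamma\le\varepsilon\,OPT_{Rent}$, so the resulting solution is $(1+\varepsilon)$-approximate. □
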